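# DECONVOLUTING KERNEL ESTIMATORS VIA PARSEVAL'S IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Stefanski and Carroll that the deconvoluting kernel density estimator is pointwise consistent. The target density is bounded and continuous at the point of interest, the known error characteristic function has no zeros, the kernel is a bounded even density, and the bandwidth obeys the original conditions. Parseval's Identity supplies both moments of the estimator, so the original supremum and absolute-integrability conditions on the kernel are not needed. The same identity gives their approximation to the integrated mean squared error, for a target with two bounded integrable derivatives and a kernel with finite variance. It also gives their logarithmic lower bound for normal errors, for estimators meeting their bias and variance conditions.

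*Key Words and Phrases:* Consistency, Deconvolution, Density estimation, Measurement error, Parseval's Identity.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Abbreviated title:* Deconvolution via Parseval.

## 1. INTRODUCTION

### 1.1 The consistency problem

Suppose that $X_1,\dots,X_n$ are independent copies of $X=U+Z$, where $U$ has an unknown density $g$, and $Z$ is independent of $U$ with a known density $h$. The density of $X$ is $f=g*h$. Write $\phi_u(t)=\int e^{itx}u(x)\,dx$, so that $\phi_f=\phi_g\phi_h$. We assume throughout that

$$\phi_h(t)\ne0\quad\text{for every real }t. \tag{1.1}$$

Stefanski and Carroll (1990), hereafter SC, proposed a kernel estimator of $g$. Their main result, Theorem 2.1 of that paper, is its pointwise consistency for bounded continuous $g$. Optimal rates were found by Carroll and Hall (1988) and Fan (1991), and Meister (2009) gives a textbook account.

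SC obtain the mean of the estimator by conditioning on $U$, exchanging an expectation with a Fourier integral, and inverting the transform of the kernel. They then quote the theory of ordinary kernel estimators. For the variance they use an auxiliary ratio of integrals, a double integration and Parseval's Identity. In the proof below each moment takes one line, and Parseval's Identity is the only Fourier theorem applied.

The ingredients have precedents. Matching an expectation under $f$ with one under $g$ is the linear functional strategy of Anderssen (1980). Belomestny and Goldenshluger (2021, Lemma 1) use it for deconvolution, assuming absolutely convergent inversion integrals. Comte, Rozenholc and Taupin (2006) and Comte, Dedecker and Taupin (2008) compute such expectations by Parseval's formula for band-limited projection estimators. The closest kernel treatment we know is Butucea and Tsybakov (2008, Propositions 1 and 2), and our variance step is the same as theirs. Their bias step concerns the sinc kernel and needs $\phi_g$ to be integrable, so it does not cover every bounded continuous $g$.

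The present proof is therefore a streamlining and not a new method. Its saving over the usual modern argument is modest: the exchange of integrals and the pointwise inversion disappear, together with the hypothesis that justified them.

### 1.2 The estimator as a sample mean

We use Plancherel's Theorem in the following form (Rudin, 1987, Chapter 9). The map $u\mapsto\phi_u$ extends from $L^1\cap L^2$ to a linear bijection of $L^2$ satisfying Parseval's Identity,

$$\int \overline u\,v=(2\pi)^{-1}\int\overline{\phi_u}\,\phi_v . \tag{1.2}$$

On $L^1\cap L^2$ its inverse is $\phi\mapsto(2\pi)^{-1}\int e^{-itx}\phi(t)\,dt$. A function $u$ is real when $\phi_u(-t)=\overline{\phi_u(t)}$. We write $\|\cdot\|$ for the $L^2$ norm.

Let $K$ be a bounded even probability density, so that $\phi_K$ is real and even. For a bandwidth $\lambda>0$ put

$$V(\lambda)=\int\phi_K^2(t)\,|\phi_h(t/\lambda)|^{-2}\,dt .$$

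Whenever $V(\lambda)<\infty$, there is a real function $L\in L^2$ with $\phi_L(t)=\phi_K(\lambda t)/\phi_h(-t)$. Define

$$\hat g(x)=n^{-1}\sum_{j=1}^nL(X_j-x). \tag{1.3}$$

Since $X$ has a density, a change of $L$ on a null set leaves $\hat g(x)$ almost surely unchanged.

SC assume that, for each $\lambda>0$,

$$\sup_t|\phi_K(t)/\phi_h(t/\lambda)|<\infty,\qquad\int|\phi_K(t)/\phi_h(t/\lambda)|\,dt<\infty . \tag{1.4}$$

In that case $V(\lambda)<\infty$ and $L$ is given by the ordinary inversion integral. Then (1.3) is exactly their estimator,

$$\hat g(x)=(2\pi)^{-1}\int e^{-itx}\,\hat\phi(t)\,\{\phi_K(\lambda t)/\phi_h(t)\}\,dt,\qquad \hat\phi(t)=n^{-1}\sum_{j=1}^n e^{itX_j}.$$

Condition (1.4) is not used in any proof below.

## 2. ASYMPTOTIC RESULTS

The following statement contains Theorem 2.1 of SC.

**THEOREM 2.1.** Let (1.1) hold, let $K$ be a bounded even probability density, and let $g$ be bounded by $B$ and continuous at $x$. If $n\to\infty$, $\lambda\to0$ and $V(\lambda)/(n\lambda)\to0$, then $E\{\hat g(x)-g(x)\}^2\to0$. In particular, $\hat g(x)\to g(x)$ in probability.

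**PROOF.** Put $w(y)=L(y-x)$ and $k(y)=\lambda^{-1}K((y-x)/\lambda)$. The definition of $L$ says that $\overline{\phi_w}\,\phi_h=\overline{\phi_k}$. Since $f=g*h\le B$, the densities $f$, $g$ and $k$ are all bounded, and so belong to $L^2$. By (1.2),

$$E\,w(X)=\int wf=(2\pi)^{-1}\int\overline{\phi_w}\,\phi_h\phi_g=(2\pi)^{-1}\int\overline{\phi_k}\,\phi_g=\int kg,$$

$$E\,w^2(X)=\int w^2f\le B\int w^2=\frac{B\,V(\lambda)}{2\pi\lambda}.$$

As $\hat g(x)$ is the average of $n$ independent copies of $w(X)$,

$$E\{\hat g(x)-g(x)\}^2\le\frac{B\,V(\lambda)}{2\pi n\lambda}+\Big[\int K(v)\{g(x+\lambda v)-g(x)\}\,dv\Big]^2 .$$

The first term tends to zero by hypothesis. The second does so by dominated convergence, with dominating function $BK$. ••

Dropping (1.4) admits familiar kernels. Take $h(z)=e^{-|z|}/2$ and the biweight kernel $K(v)=(15/16)(1-v^2)^2$ on $[-1,1]$. Then $\phi_h(t)=1/(1+t^2)$, so $w=k-k''$. This function has jumps, so its transform is not integrable and (1.4) fails. However, $V(\lambda)=O(\lambda^{-4})$, and Theorem 2.1 applies when $\lambda\to0$ and $n\lambda^5\to\infty$.

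For completeness we recover the approximation (2.6) of SC. The Fourier calculation is standard; see Stefanski (1990) and, for the sinc kernel, the Appendix of SC. Let $g$ be bounded and $V(\lambda)<\infty$. The transform of $\hat g$ is $\hat\phi(t)\phi_K(\lambda t)/\phi_h(t)$, and $\hat\phi$ has mean $\phi_g\phi_h$ and variance $(1-|\phi_g\phi_h|^2)/n$. Hence (1.2) gives

$$2\pi E\|\hat g-g\|^2=\frac{V(\lambda)}{n\lambda}-\frac1n\int\phi_K^2(\lambda t)|\phi_g(t)|^2dt+\int\{1-\phi_K(\lambda t)\}^2|\phi_g(t)|^2dt. \tag{2.1}$$

The middle term is $O(1/n)$. It is negligible against the first as $\lambda\to0$, because $V(\lambda)\ge\int\phi_K^2>0$.

Suppose also that $\mu=\int v^2K(v)\,dv<\infty$ and that $g$ has two bounded integrable derivatives. Then $g''\in L^2$ and $\phi_{g''}(t)=-t^2\phi_g(t)$. The ratio $\{1-\phi_K(\lambda t)\}/\lambda^2$ lies in $[0,\mu t^2/2]$ and tends to $\mu t^2/2$. Dominated convergence in the last term of (2.1) shows that, as $n\to\infty$ and $\lambda\to0$,

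$$E\|\hat g-g\|^2\sim\frac{V(\lambda)}{2\pi n\lambda}+\frac{\lambda^4\mu^2}{4}\,\|g''\|^2 .$$

## 3. NORMALLY DISTRIBUTED ERRORS

The other theorem of SC, their Theorem 3.1, is a lower bound for standard normal $h$. Let $g\in L^2$, and let $\bar g$ be a jointly measurable real estimator of $g$ with bounded integrable paths. Put $\bar f=h*\bar g$, so that $\bar f'=h'*\bar g$.

We keep their division into two cases, but replace their use of Jensen's inequality by the underlying tangent bound $1+y\le e^y$, applied at each frequency. Their assumptions (3.1) and (3.2), on exchanging expectations with transforms, are not needed. Nor is their assumption $a_n\to\infty$, and their three rate identities may be weakened to inequalities.

**THEOREM 3.1.** Let $h$, $g$ and $\bar g$ be as above. Let $r,\epsilon>0$ and $a_n>0$, and let $c_{1,n},c_{2,n},c_{3,n}$ converge to positive limits. If

$$\int \operatorname{Var}\{\bar f(x)\}\,dx\le\frac{c_{1,n}a_n}{n},\qquad \|E\bar f-f\|^2\ge c_{2,n}a_n^{-r},\qquad \int \operatorname{Var}\{\bar f'(x)\}\,dx\ge\frac{c_{3,n}a_n^{1+\epsilon}}{n},$$

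then for all large $n$,

$$E\|\bar g-g\|^2>c_{2,n}\{(c_{1,n}/c_{3,n})\log n\}^{-r/\epsilon}.$$

**PROOF.** We omit the index $n$, and take $n\ge3$ large enough that $c_1,c_2,c_3>0$. We may suppose that $M=E\|\bar g-g\|^2$ is finite. With $u=\bar g-E\bar g$ and $b=E\bar g-g$, we have $M=E\|u\|^2+\|b\|^2$.

Since $h,h'\in L^2$ and $E\|\bar g\|<\infty$, the Cauchy–Schwarz inequality allows expectations to pass through the convolutions. Thus

$$\bar f-E\bar f=h*u,\qquad \bar f'-E\bar f'=h'*u,\qquad E\bar f-f=h*b .$$

Because $|\phi_h(t)|^2=e^{-t^2}\le1$, (1.2) gives

$$M\ge\|b\|^2\ge\|h*b\|^2\ge c_2a^{-r}. \tag{3.1}$$

Taking $y=t^2-\log n$ in $1+y\le e^y$ gives $1\ge n\{t^2-(\log n-1)\}e^{-t^2}$. Multiply by $|\phi_u(t)|^2$, integrate, apply (1.2) and take expectations:

$$M\ge nE\|h'*u\|^2-n(\log n-1)E\|h*u\|^2\ge c_1a\{1+(c_3/c_1)a^\epsilon-\log n\}. \tag{3.2}$$

Let $T=\{(c_1/c_3)\log n\}^{1/\epsilon}$, which tends to infinity. If $a<T$, then (3.1) gives $M>c_2T^{-r}$. If $a\ge T$, then (3.2) gives $M\ge c_1T$, which exceeds $c_2T^{-r}$ for large $n$. ••
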